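# Unrestarted Fletcher–Reeves and Dai–Yuan Algorithms Can Stall Under Half-Quadratic and Newton Preconditioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether conjugate gradient acceleration can destroy the convergence of half-quadratic and Newton iterations. We consider the Fletcher–Reeves and Dai–Yuan algorithms without restart, applied to smooth strongly convex criteria, with an exact or majorize–minimize line search. In dimension two, a smooth field of preconditioners yields convergence from every initial point and descent direction if and only if an explicit integral vanishes on every level curve. The Geman–Reynolds matrix can fail this test: there are edge-preserving criteria on which the algorithms stall from an open set of initial points. The exact Hessian always passes the test in dimension two, but it can cause the same failure in dimension three. Finally, for preconditioners within a factor $1\pm\varepsilon_k$ of a fixed one, with $0<\varepsilon_k\le1/2$, convergence is guaranteed if and only if $\sum_k(\varepsilon_0+\dots+\varepsilon_k)^{-2}=\infty$.**

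***Index Terms*—Conjugate gradient, half-quadratic algorithm, Newton method, quadratic majorization, variable preconditioning.**

## I. INTRODUCTION

Edge-preserving restoration of an image $x\in\mathbb R^N$ from data $y$ commonly relies on a penalized least squares criterion

$$F(x)=\|Hx-y\|^2+\lambda\sum_{c=1}^C\psi(\|V_cx-\omega_c\|).\tag{1}$$

We call (1) a *hyperbolic criterion* when $\psi(t)=\sqrt{1+t^2}$, $\lambda>0$ and $H$ is invertible. It is then smooth and strongly convex. Its curvature is described either by the Hessian $\nabla^2F$ or by the Geman and Reynolds (GR) matrix [2]

$$A_{\rm GR}(x)=2H^TH+\lambda\sum_{c=1}^C\frac{V_c^TV_c}{\psi(\|V_cx-\omega_c\|)}.\tag{2}$$

Let $g=\nabla F$ and $g_k=g(x_k)$. The half-quadratic (HQ) and Newton algorithms move along $-P_kg_k$, where $P_k$ is the inverse of $A_{\rm GR}(x_k)$ or of $\nabla^2F(x_k)$. With a suitable stepsize, both converge from any initial point (see [3] for the HQ case).

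A classical way to accelerate such iterations is to add a multiple of the previous direction [4]. Chouzenoux, Idier and Moussaoui [1] compute the weights of the two directions by a majorize–minimize (MM) search. They prove convergence for every uniformly bounded and uniformly positive definite sequence $(P_k)$. They also note [1, Remark 2], with reference to [5], [6], that convergence is an open problem when the weight comes from a nonlinear conjugate gradient (NLCG) formula.

One may expect any trouble to come from badly chosen preconditioners. We therefore ask about the most favorable case: *if $P_k$ is the inverse of the criterion's own GR matrix or Hessian, can the conjugacy term prevent convergence?*

For the Fletcher–Reeves (FR) and Dai–Yuan (DY) formulas without restart, it can. This happens on hyperbolic criteria, from dimension two on for the GR matrix, and from dimension three on for the Hessian. Both dimensions are minimal. The iterates approach a level set above the minimum and travel along it forever.

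Section II presents the algorithms and earlier results. Section III describes the motion along level sets and derives a convergence criterion in the plane. Section IV applies this analysis to HQ and Newton preconditioning. Section V treats arbitrary sequences of preconditioners.

## II. PRECONDITIONED CONJUGATE GRADIENT METHODS

### A. Conjugacy Formulas

Given symmetric positive definite (SPD) matrices $P_k$, the NLCG recurrence reads

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-P_0g_0,\qquad d_k=-P_kg_k+\beta_kd_{k-1}.\tag{3}$$

Table I gives the preconditioned forms of the five formulas tested in [1]. We set $\beta_k=0$ if a denominator vanishes.

**TABLE I.** Conjugacy formulas, with $\gamma_k=g_k^TP_kg_k$ and $\delta_{k-1}=g_k-g_{k-1}$.

| Acronym | Formula | $\beta_k$ |
|---|---|---|
| FR | Fletcher–Reeves | $\gamma_k/\gamma_{k-1}$ |
| DY | Dai–Yuan | $\gamma_k/d_{k-1}^T\delta_{k-1}$ |
| PRP | Polak–Ribière–Polyak | $g_k^TP_k\delta_{k-1}/\gamma_{k-1}$ |
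| HS | Hestenes–Stiefel | $g_k^TP_k\delta_{k-1}/d_{k-1}^T\delta_{k-1}$ |
| LS | Liu–Storey | $-g_k^TP_k\delta_{k-1}/g_{k-1}^Td_{k-1}$ |

### B. Stepsize Strategies

The following assumptions hold throughout.

**(H1)** $F$ is $\mathcal C^\infty$ and $\nabla^2F\succeq\mu I$, with $\mu>0$.

**(H2)** $A(x)$ is a $\mathcal C^\infty$ field of symmetric matrices with $A\preceq\nu I$, and for all $x,s$,
$$F(x+s)\le F(x)+g(x)^Ts+\tfrac12s^TA(x)s.$$

In particular, $\nabla^2F\preceq A$. A hyperbolic criterion satisfies both assumptions with $A=A_{\rm GR}$, by concavity of the square root. We always make this choice for such criteria.

Let $f(\alpha)=F(x_k+\alpha d_k)$. The stepsize $\alpha_k$ is either the exact minimizer of $f$, or the output $\alpha^J$ of the MM line search [1], [7]

$$\alpha^0=0,\qquad\alpha^{j+1}=\alpha^j-\theta\,\dot f(\alpha^j)/b^j,\qquad b^j=d_k^TA(x_k+\alpha^jd_k)d_k,\tag{4}$$

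with $J\ge1$ and $\theta\in(0,2)$. The rule is fixed once and for all, and every result below holds for each such rule. Rescaling $d_k$ by a nonzero factor does not change $x_{k+1}$.

Let $\sigma_k=|g_k^Td_k|/\|d_k\|$. If $d_k=0$, we set $\sigma_k=\alpha_k=0$.

**Lemma 1:** There exist $c_1,R>0$, depending only on $\mu,\nu,J,\theta$, such that

$$F(x_k)-F(x_{k+1})\ge c_1\sigma_k^2,\qquad\|x_{k+1}-x_k\|\le R\sigma_k,\qquad|g_{k+1}^Td_k|\le R|g_k^Td_k|.$$

The subiterates of (4) decrease $F$ and stay within distance $R\sigma_k$ of $x_k$.

*Proof:* See Appendix A. ∎

Thus $\sum_k\sigma_k^2<\infty$. By H1, only two behaviors are possible. Either $x_k$ tends to the minimizer $x^*$, or $\inf_k\|g_k\|>0$. In the second case, we say that the algorithm *stalls*.

### C. Existing Convergence Results

*1) Constant preconditioner:* The convergence theory of FR and DY goes back to [8]–[10], and stepsize formulas of type (4) are studied in [7], [11]. Powell [12] showed that FR can take long runs of short steps. He also built a nonconvex example in which PRP cycles around a level set [13].

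*2) Variable preconditioner:* On quadratics, the variant of (3) with the PRP-type formula is at least as fast as preconditioned steepest descent [14], [15]. The FR variant is observed numerically to be much slower [15], [16]. For nonquadratic criteria, sufficient conditions for preconditioned NLCG to converge are given in [17]. Al-Baali and Fletcher [6] study Hessian preconditioning locally and show that the order of convergence can fall below that of Newton's method.

*3) Riemannian methods:* A field of preconditioners defines a Riemannian metric. Riemannian FR converges when the transport of directions does not increase their norm [18]. The closest work to ours is that of Sato and Iwai [19], who give numerical evidence of failure without this condition. In their examples, the geometry is chosen independently of the objective. Here, it is dictated by a strongly convex objective, and the failure is proved.

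## III. MOTION ALONG THE LEVEL SETS

### A. Normalized Recurrence

As in [8], [9], we rescale the directions. Let $t_k=d_k/\gamma_k$ for FR, and $t_k=-d_k/(g_k^Td_k)$ for DY. With $t_{-1}=0$, both algorithms become

$$t_k=t_{k-1}-m_k\xi_k,\qquad\xi_k=P_kg_k/\gamma_k.\tag{5}$$

Here $m_k=1$ for FR and $m_k=1+g_k^Tt_{k-1}$ for DY. In the DY case, $m_k>0$ by strict convexity, so the recurrence is well defined.

Let $q_k=-g_k^Tt_k$, so that $\sigma_k=|q_k|/\|t_k\|$. Since $g_k^T\xi_k=1$,

$$q_k=m_k-g_k^Tt_{k-1}.\tag{6}$$

In particular, $q_k=1$ for DY. For both formulas, Lemma 1 gives

$$|m_k|\le1+R,\qquad|q_k|+R|q_{k-1}|\ge1.\tag{7}$$

### B. Limit Flow

In Sections III and IV, the preconditioner depends on the current point.

**(H3)** $P(x)$ is a $\mathcal C^\infty$ field of SPD matrices, and $P_k=P(x_k)$ for $k\ge1$.

For $x\ne x^*$, let $\xi(x)=Pg/(g^TPg)$. For $z=(x,u)$ with $\|u\|=1$, define

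$$\kappa(z)=u^T\nabla^2F(x)u,\qquad\chi(z)=-\kappa\,u^T\xi,\qquad X(z)=(u,\,-\kappa\xi-\chi u).\tag{8}$$

For each $c>\min F$, the vector field $X$ is tangent to the compact manifold

$$\mathcal M_c=\{(x,u):F(x)=c,\ g(x)^Tu=0,\ \|u\|=1\}.$$

We also set $r(z)=\big(1-\theta\kappa(z)/u^TA(x)u\big)^J$ for the MM search, and $r=0$ for the exact search. By H1 and H2, $\sup|r|<1$.

For $k\ge1$, the tangential part of $t_k$ is $p_k=t_k+q_k\xi_k$. Let $u_k=p_k/\|p_k\|$ and $z_k=(x_k,u_k)$, and write $x_{k+1}=x_k+\ell_kt_k/\|t_k\|$. The next lemma shows that short steps form an Euler scheme for $X$.

**Lemma 2:** Let H1–H3 hold, $k\ge1$ and $t_k\neq0$. If $\sigma_k$ is small enough, then

$$g_{k+1}^Tt_k=-\big(r(z_k)+O(\sigma_k)\big)q_k,\qquad\ell_k=\frac{1-r(z_k)+O(\sigma_k)}{\kappa(z_k)}\,\frac{q_k}{\|t_k\|},\tag{9}$$

$$z_{k+1}=z_k+\ell_kX(z_k)+O(\sigma_k^2),\qquad\log\frac{\|p_{k+1}\|}{\|p_k\|}=\ell_k\chi(z_k)+O(\sigma_k^2).\tag{10}$$

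The threshold and the constants depend only on the stepsize rule, on a lower bound for $\|g_k\|$, and on bounds over $\{F\le F(x_k)\}$ for $(\nabla^2F)^{-1}$, $P^{-1}$ and the $\mathcal C^3$ norms of $F,A,P$.

*Proof:* See Appendix B. ∎

*Remark 1:* Up to parametrization, the orbits of $X$ are the curves of the level set whose acceleration is parallel to $\xi$. These are the geodesics of the affine connection induced by $\xi$ [20], and $\|p\|$ is their speed. If $P$ is constant, the speed is conserved in the norm defined by $P^{-1}$. Otherwise, a closed geodesic may gain speed at every turn.

### C. Convergence Analysis

A closed orbit $\mathcal C\subset\mathcal M_c$ of $X$ is called a *trap* if it is asymptotically stable within $\mathcal M_c$ and $\oint_{\mathcal C}\chi\,ds>0$. Traps capture the algorithm, even after a perturbation of the data.

**Lemma 3:** Let $(F,A,P)$ satisfy H1–H3 and have a trap $\mathcal C$, and let $\bar q>0$. There exists $\eta>0$ with the following property. Let FR or DY be run on any data $(\tilde F,\tilde A,\tilde P)$ satisfying H1–H3. Assume that

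1. $\operatorname{dist}\big((x_1,t_1/\|t_1\|),\mathcal C\big)\le\eta$, $\ \|t_1\|\ge1/\eta$ and $|q_1|\le\bar q$;
2. the $\mathcal C^3$ norms of $\tilde F-F$, $\tilde A-A$ and $\tilde P-P$ on $\{\tilde F\le\tilde F(x_1)\}$ are at most $\eta$.

Then the algorithm stalls.

*Proof:* See Appendix C. ∎

In the plane, this is the only way to stall. For $N=2$, let $n=(\cos\varphi,\sin\varphi)^T$ and $\tau=(-\sin\varphi,\cos\varphi)^T$. Let $x(c,\varphi)$ be the point of the curve $\{F=c\}$ with outer normal $n$, and define

$$h(c)=\int_0^{2\pi}\frac{\tau^TP(x(c,\varphi))\,n}{n^TP(x(c,\varphi))\,n}\,d\varphi.\tag{11}$$

**Theorem 1:** Let $N=2$ and let H1–H3 hold. FR (resp. DY) converges for every $x_0$ and every SPD matrix $P_0$ if and only if $h(c)=0$ for all $c>\min F$. If $h(c)\ne0$, then $\mathcal M_c$ contains a trap.

*Proof:* See Appendix D. ∎

## IV. APPLICATION TO HALF-QUADRATIC AND NEWTON PRECONDITIONING

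### A. Initialization

Theorem 1 leaves $P_0$ free, which amounts to choosing any initial descent direction. In practice, $P_0=P(x_0)$. The next lemma shows that this restriction gives no protection.

**Lemma 4:** Let $P=A_{\rm GR}^{-1}$ (resp. $P=(\nabla^2F)^{-1}$), and suppose that some hyperbolic criterion on $\mathbb R^N$ has a trap. Then there is another hyperbolic criterion on $\mathbb R^N$ on which FR, preconditioned by that criterion's own GR matrix (resp. Hessian) for all $k\ge0$, stalls for a nonempty open set of initial points. The same holds for DY.

*Proof:* See Appendix E. ∎

### B. Geman and Reynolds Preconditioner

**Theorem 2:** There is a hyperbolic criterion on $\mathbb R^2$ on which FR (resp. DY), with $P_k=A_{\rm GR}(x_k)^{-1}$ for all $k\ge0$, stalls for a nonempty open set of initial points.

*Proof:* See Appendix F. ∎

*Remark 2:* With this preconditioner and $J=1$, the memory gradient algorithm of [1] reduces to the HQ iteration, because the HQ step already minimizes the majorant over $\mathbb R^N$. That algorithm gives zero weight to the previous direction and converges. The failure in Theorem 2 is entirely due to the conjugacy term.

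### C. Newton Preconditioner

**Theorem 3:** Let $P_k=\nabla^2F(x_k)^{-1}$ for all $k\ge0$.

(a) If $N=2$ and H1, H2 hold, then FR and DY converge from every initial point.

(b) There is a hyperbolic criterion on $\mathbb R^3$ on which FR (resp. DY) stalls for a nonempty open set of initial points.

*Proof:* See Appendix G. ∎

*Remark 3:* The criteria in Theorems 2 and 3(b) may depend on the stepsize rule. Stalling examples in higher dimensions follow by adding $\|x'\|^2$ in new variables $x'$ initialized at zero. For $N=1$, there is no stalling, since $\sigma_k=|g_k|$ whenever $d_k\ne0$.

## V. APPLICATION TO ARBITRARY PRECONDITIONER SEQUENCES

### A. FR and DY Formulas

We now drop H3 and ask how fast $(P_k)$ must settle.

**Theorem 4:** Let $\varepsilon_k\in(0,1/2]$ and $E_k=\varepsilon_0+\dots+\varepsilon_k$.

(a) If $\sum_kE_k^{-2}=\infty$, then FR and DY converge in any dimension under H1 and H2, provided that $(1-\varepsilon_k)P\preceq P_k\preceq(1+\varepsilon_k)P$ for some fixed SPD matrix $P$.

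(b) If $\sum_kE_k^{-2}<\infty$, let $F(x)=\|x\|^2/2$ on $\mathbb R^2$, $A=I$ and $x_0\ne0$. There are SPD matrices with $\|P_k-I\|=\varepsilon_k$ for which FR (resp. DY) stalls.

*Proof:* See Appendix H. ∎

*Remark 4:* For $\varepsilon_k=(k+1)^{-a}/2$, convergence is guaranteed if and only if $a\ge1/2$. Hence even $P_k\to(\nabla^2F)^{-1}$ is not sufficient on a quadratic. With exact steps and $\varepsilon_k=\varepsilon$, the example in (b) is the textbook linear preconditioned conjugate gradient algorithm, and

$$\lim_{k\to\infty}\frac{F(x_k)}{F(x_0)}=\prod_{j\ge1}\frac{j^2\varepsilon^2}{1+j^2\varepsilon^2}=\frac{\pi/\varepsilon}{\sinh(\pi/\varepsilon)}.$$

### B. PRP, HS and LS Formulas

The other three formulas are safe. The argument is a routine adaptation of known ones [5], [7], [17], included to complete the picture.

**Proposition 1:** Under H1 and H2, PRP, HS and LS converge whenever the spectra of the $P_k$ lie in a fixed compact subset of $(0,\infty)$.

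*Proof:* See Appendix I. ∎

## VI. CONCLUSION

For smooth strongly convex criteria and exact or MM stepsizes, we have determined which formulas of Table I tolerate a variable preconditioner. PRP, HS and LS do. FR and DY do not, even when the preconditioner is the inverse of the GR matrix or of the Hessian. The guarantee that [1] gives for the memory gradient algorithm therefore has no counterpart for these two formulas.

Our counterexamples are low-dimensional constructions, and they do not show that stalling is frequent on real images. Restarting infinitely often removes it, by Lemma 1. For $N\ge3$, traps give a sufficient condition for stalling, but we have no necessary and sufficient condition.

## APPENDIX

### A. Proof of Lemma 1

Take $\|d_k\|=1$, so that $|\dot f(0)|=\sigma_k$ and both $\ddot f$ and $b^j$ lie in $[\mu,\nu]$. By H2 and (4),

$$f(\alpha^{j+1})\le f(\alpha^j)-\frac{\theta(2-\theta)}{2\nu}\dot f(\alpha^j)^2.$$

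Moreover, $|\alpha^{j+1}-\alpha^j|\le2|\dot f(\alpha^j)|/\mu$, so $|\dot f(\alpha^{j+1})|\le(1+2\nu/\mu)|\dot f(\alpha^j)|$. The claims follow by induction on $j$.

For the exact search, the decrease is at least $\sigma_k^2/(2\nu)$, the step is at most $\sigma_k/\mu$, and the final slope is zero. Note that only the bounds on $\ddot f$ and $b^j$ along the search line were used. ∎

### B. Proof of Lemma 2

Since $\|p_k-t_k\|=O(\sigma_k)\|t_k\|$, we have

$$t_k/\|t_k\|=u_k+O(\sigma_k),\qquad\|p_k\|=(1+O(\sigma_k))\|t_k\|.$$

Let $f(\alpha)=F(x_k+\alpha t_k/\|t_k\|)$, so that $\dot f(0)=-q_k/\|t_k\|$. By Lemma 1, the subiterates are $O(\sigma_k)$ and correspond to points of the convex set $\{F\le F(x_k)\}$. Between them,

$$\ddot f=\kappa(z_k)+O(\sigma_k),\qquad b^j=u_k^TA(x_k)u_k+O(\sigma_k).$$

Each subiteration therefore multiplies $\dot f$ by $1-\theta\kappa(z_k)/u_k^TA(x_k)u_k+O(\sigma_k)$. This proves the first part of (9), which is trivial for the exact search. The second part follows from $\dot f(\ell_k)-\dot f(0)=(\kappa(z_k)+O(\sigma_k))\ell_k$.

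By (5) and (6), $p_{k+1}=t_k-(g_{k+1}^Tt_k)\xi_{k+1}$, whatever the value of $m_{k+1}$. Hence

$$\begin{aligned}p_{k+1}-p_k&=-\big((g_{k+1}-g_k)^Tt_k\big)\xi_{k+1}+q_k(\xi_{k+1}-\xi_k)\\&=-\|p_k\|\big(\ell_k\kappa(z_k)\xi_k+O(\sigma_k^2)\big).\end{aligned}$$

Taking norms and directions, and using $x_{k+1}=x_k+\ell_ku_k+O(\sigma_k^2)$, we obtain (10). ∎

### C. Proof of Lemma 3

Let $\mathcal C\subset\mathcal M_c$. The symbols $X$, $\chi$ and the flow $\Phi_s$ refer to the unperturbed data, while $r$ and the iterates refer to the perturbed data. All constants are independent of $\eta$ and of the perturbation.

*1) The flow.* Choose $\rho>0$ such that $\{z\in\mathcal M_c:\operatorname{dist}(z,\mathcal C)\le\rho\}$ is uniformly attracted to $\mathcal C$. For initial points near $\mathcal C$, the integral of $\chi$ over one period is bounded below by a positive constant. Hence there is $S>0$ such that, for all $z$ in this set and all $s\in[S,S+1]$,

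$$\operatorname{dist}(\Phi_sz,\mathcal C)<\rho/2,\qquad\int_0^s\chi(\Phi_{s'}z)\,ds'>2.\tag{12}$$

By compactness, (12) remains true on

$$K=\{(x,u):\|u\|=1,\ \operatorname{dist}((x,u),\mathcal C)\le\rho,\ |F(x)-c|\le\eta_0,\ |g(x)^Tu|\le\eta_0\}$$

for some $\eta_0>0$. We may also assume that, up to time $S+1$, the orbits issued from $K$ stay in a compact set on which $g\ne0$.

*2) The steps.* All iterates lie in $\{\tilde F\le\tilde F(x_1)\}$. By assumption 2, Lemma 2 applies with uniform constants, and $|r|\le\bar r<1$, as long as $x_k$ stays near this compact set and $\sigma_k$ is small.

For FR, let $e_k=(1-r(z_k))q_k-1$. By (6), (9) and (10),

$$e_{k+1}=r(z_k)e_k+O(\sigma_k)(1+|e_k|).$$

Thus $|e_k|\le1/2$ from some bounded index $k_0$ on, as long as $\sigma_k$ remains small. Before $k_0$, $q_k$ is bounded and $\sigma_k=O(\eta)$, so $z_k$ and $\log\|p_k\|$ change by $O(\eta)$. For DY, $q_k=1$ and we take $k_0=1$.

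In both cases, $z_{k_0}\in K$ and $1/\|p_{k_0}\|=O(\eta)$. From then on, $q_k$ lies in a fixed compact subset of $(0,\infty)$. By (9), $\ell_k$ is positive, and $\ell_k$, $\sigma_k$ and $1/\|p_k\|$ are comparable. Moreover, convexity gives

$$0\le\tilde F(x_k)-\tilde F(x_{k+1})\le\sigma_k\ell_k.\tag{13}$$

*3) Induction.* Suppose that $z_k\in K$ and $\|p_k\|\ge\|p_{k_0}\|$. Let $k'$ be the first index such that $\ell_k+\dots+\ell_{k'-1}\ge S$.

The perturbed versions of $X$ and $\chi$ differ from the unperturbed ones by $O(\eta)$. So (10) is an Euler scheme for $z'=X(z)$, $(\log\|p\|)'=\chi(z)$, with local error $O(\eta\ell_j+\ell_j^2)$. By the discrete Gronwall inequality, $(z_j,\log\|p_j\|)$ stays within $O(\eta)$ of the solution issued from $(z_k,\log\|p_k\|)$, for $k\le j\le k'$. In particular, $\|p_j\|$ stays comparable to $\|p_k\|$. This keeps the estimates of step 2 valid and shows that $k'$ is finite.

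For small $\eta$, (12) now gives

$$\operatorname{dist}(z_{k'},\mathcal C)\le\rho,\qquad\|p_{k'}\|\ge2\|p_k\|.$$

By (13), $\tilde F$ decreases by $O(1/\|p_k\|)$ between $k$ and $k'$. These decreases form a geometric series over the successive blocks of iterations, with sum $O(\eta)$. Hence $|F(x_{k'})-c|=O(\eta)$. Since $u_{k'}$ is orthogonal to $\nabla\tilde F(x_{k'})$, we also have $|g(x_{k'})^Tu_{k'}|=O(\eta)$.

Thus $z_{k'}\in K$, and the induction continues forever. The gradients stay bounded away from zero. ∎

### D. Proof of Theorem 1

The map $(c,\varphi)\mapsto x(c,\varphi)$ is a diffeomorphism onto $\mathbb R^2\setminus\{x^*\}$. Let $w(c,\varphi)$ be the integrand in (11).

The manifold $\mathcal M_c$ consists of the two closed orbits $u=\pm\tau$. Along them, $d\varphi/ds=\pm\kappa/\|g\|$ and $\chi=\mp\kappa w/\|g\|$. Therefore

$$\chi\,ds=-w\,d\varphi.\tag{14}$$

*1) Sufficiency.* If $h\equiv0$, then $W=\int_0^\varphi w(c,\varphi')\,d\varphi'$ is a smooth function on $\mathbb R^2\setminus\{x^*\}$. By (14), $u^T\nabla W=-\chi$ on every $\mathcal M_c$.

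Suppose that the algorithm stalls. Then $x_k$ stays in a compact set avoiding $x^*$, and $\sigma_k\to0$. The case $t_k=0$ occurs only finitely often, since it implies $t_{k+1}=-\xi_{k+1}$ and $\sigma_{k+1}=1/\|\xi_{k+1}\|$.

By (10), the increments of $\log\|p_k\|+W(x_k)$ are eventually $O(\sigma_k^2)$, hence summable. So $\|p_k\|$ and $\|t_k\|$ are bounded. Then $|q_k|=\sigma_k\|t_k\|\to0$, which contradicts (7).

*2) Necessity.* If $h(c)\ne0$, then by (14) one of the two orbits has $\oint\chi\,ds>0$. It is open in $\mathcal M_c$, hence asymptotically stable there, so it is a trap.

Take $(x_0,u)$ on it, and a unit vector $u_0$ close to $u$ such that $\sigma_0=-g_0^Tu_0>0$. Choose $P_0$ so that $d_0$ is a positive multiple of $u_0$. Then $t_0=u_0/\sigma_0$. Lemma 1, (5) and (6) give

$$x_1=x_0+O(\sigma_0),\qquad|q_1|\le1+R,\qquad t_1=u_0/\sigma_0+O(1).\tag{15}$$

As $u_0\to u$, we have $\sigma_0\to0$, and Lemma 3 applies to the unperturbed data. ∎

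### E. Proof of Lemma 4

Take $(x_0,u)$ on the trap, and $u_0,\sigma_0$ as in Appendix D. Let $C_0=P(x_0)^{-1}$ and

$$\Lambda=\frac{1+u_0^TC_0u_0}{\sigma_0},\qquad v=-\Lambda g_0-C_0u_0.$$

Since $v^Tu_0=1$, there is an invertible matrix $B$ with $B^TB=vv^T+I-u_0u_0^T$. It satisfies

$$\|Bu_0\|=1,\qquad(C_0+B^TB)u_0=-\Lambda g_0.\tag{16}$$

For an integer $M\ge1$, define

$$\tilde F(x)=F(x)+\frac\lambda M\,\psi\Big(\sqrt{M/\lambda}\,\|B(x-x_0)\|\Big).$$

This is a hyperbolic criterion with parameter $\lambda/M$, in which each original penalty term is repeated $M$ times. The added term has three properties.

- At $x_0$, its value is $\lambda/M$, its gradient vanishes, and both its Hessian and its GR matrix equal $B^TB$.
- Everywhere, these two matrices lie between $0$ and $B^TB$.
- As $M\to\infty$, the term and its GR matrix tend to zero with all derivatives, uniformly on compact sets avoiding $x_0$.

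By (16), the algorithm applied to $\tilde F$ starts with $t_0=u_0/\sigma_0$. Since $\|Bu_0\|=1$, Lemma 1 holds on the first search line with $\nu+1$ in place of $\nu$. Its constants are thus independent of $\sigma_0$ and $M$, and $\tilde F(x_1)\le\tilde F(x_0)-c_1\sigma_0^2$.

For large $M$, the set $\{\tilde F\le\tilde F(x_0)-c_1\sigma_0^2/2\}$ is contained in $\{F\le F(x_0)-c_1\sigma_0^2/4\}$. The latter is compact and avoids $x_0$. On it, the perturbed data converge to the original ones in $\mathcal C^3$. In particular, (15) holds for large $M$, with constants independent of $\sigma_0$.

Take $\bar q=2+R$, then $\sigma_0$ small, and finally $M$ large. The assumptions of Lemma 3 hold with strict inequalities. Since $(x_1,t_1)$ depends continuously on the initial point, they also hold for all initial points near $x_0$. ∎

### F. Proof of Theorem 2

Consider

$$F(x)=\tfrac12\|x\|^2+\lambda\psi(\|Vx-\omega\|),\qquad V=\operatorname{Diag}\{1,2\},\qquad\omega=(1,1)^T.$$

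As $\lambda\to0$, we have $x(1/2,\varphi)=n+O(\lambda)$ and $P=I-\lambda V^TV/\psi(\|Vx-\omega\|)+O(\lambda^2)$. Since $\tau^TV^TVn=3\sin\varphi\cos\varphi$,

$$h(1/2)=-3\lambda\int_0^{2\pi}\frac{\sin\varphi\cos\varphi}{\sqrt{K-a-b}}\,d\varphi+O(\lambda^2),$$

where $a=2\cos\varphi$, $b=4\sin\varphi$ and $K=3+\cos^2\varphi+4\sin^2\varphi$. Grouping the four quadrants, the integral becomes

$$\int_0^{\pi/2}\sin\varphi\cos\varphi\,\big[\zeta(a+b)-\zeta(a-b)\big]\,d\varphi,\qquad\zeta(t)=\frac1{\sqrt{K-t}}+\frac1{\sqrt{K+t}}.$$

The function $\zeta$ is even and strictly convex, and $a+b>|a-b|$ on $(0,\pi/2)$. So the integral is positive, and $h(1/2)\ne0$ for small $\lambda>0$. Theorem 1 provides a trap, and Lemma 4 concludes. ∎

### G. Proof of Theorem 3

*Part (a).* Along a level curve, write $g=\rho(\varphi)n$. Differentiation gives

$$\rho'n+\rho\tau=\nabla^2F\,\partial_\varphi x.$$

Multiply by $n^TP$, where $P=(\nabla^2F)^{-1}$. Since $n^T\partial_\varphi x=0$, the integrand of (11) equals $-\rho'/\rho$. Hence $h\equiv0$, and Theorem 1 applies.

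*Part (b).* We build a trap for a smooth perturbation of a quadratic, and then approximate that function by a hyperbolic criterion.

*1) Equations on a level surface.* Let $x(s,v)$ be a chart of a level surface $\Sigma$. Indices range over $\{s,v\}$, and repeated indices are summed. Let

$$G_{ij}=\partial_ig^T\partial_jx=-g^T\partial_{ij}x.$$

This matrix is positive definite, and we denote its inverse by $G^{ij}$. For the Newton preconditioner, $\partial_ig^T\xi=0$, because $\partial_ig=\nabla^2F\,\partial_ix$. Together with $g^T\xi=1$, this gives

$$\partial_{ij}x=\Gamma^l_{ij}\partial_lx-G_{ij}\xi,\qquad G_{ml}\Gamma^l_{ij}=\partial_mg^T\partial_{ij}x.\tag{17}$$

Parametrize an orbit of $X$ so that $\dot x=p$, where $p=\|p\|u$ and $\log\|p\|$ grows at rate $\chi$ per unit length. By (8), $\ddot x$ is parallel to $\xi$. In the coordinates $(y^s,y^v)=(s,v)$, this reads

$$\ddot y^l+\Gamma^l_{ij}\dot y^i\dot y^j=0.\tag{18}$$

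We need two consequences of (17). First, the symbols depend only on the restriction of $g$ to $\Sigma$, and replacing $g$ by $e^ag$ turns them into

$$\hat\Gamma^l_{ij}=\Gamma^l_{ij}-G_{ij}G^{lm}\partial_ma.\tag{19}$$

Second, $g^T\partial_i\xi=0$, so $\partial_i\xi$ is tangent to $\Sigma$. Therefore

$$\Gamma^s_{ss}+\Gamma^v_{sv}=\partial_s\log|\det(\partial_sx,\partial_vx,\xi)|.\tag{20}$$

*2) A closed orbit.* Let $F_0(x)=\|x\|^2/2+\epsilon\phi(x)$, where $\phi$ is smooth, compactly supported, and equal to $x_3^3/6$ for $\|x\|\le2$. Here $x_3$ is the third coordinate and $\epsilon>0$ is small. Let $\Sigma=\{F_0=1/2\}$.

For $s\in\mathbb R/2\pi\mathbb Z$ and small $|v|$, let $x(s,v)$ be the point of $\Sigma$ with longitude $s$ and latitude

$$v+\epsilon\big(\sin s+\tfrac12\sin2s\big).$$

Let $G$ and $\Gamma$ refer to $F_0$. We apply (19) with $a=a_1(s)v+a_2(s)v^2/2$.

Choose $a_1=\Gamma^v_{ss}/(G_{ss}G^{vv})$, evaluated at $v=0$. Then $\hat\Gamma^v_{ss}(s,0)=0$, so the curve $v=0$ is a closed orbit of (18) for the symbols $\hat\Gamma$. Along it, $\ddot s=-\hat\Gamma^s_{ss}\dot s^2$. The logarithmic gain of speed per turn is therefore

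$$\oint\chi=h_0:=-\int_0^{2\pi}\hat\Gamma^s_{ss}(s,0)\,ds.$$

On $v=0$, we have $a=\partial_sa=0$ and $\hat\Gamma^v_{ss}=0$. The second equation of (17), with $m=i=j=s$, then yields

$$\hat\Gamma^s_{ss}=\frac{\partial_sx^T\nabla^2F_0\,\partial_{ss}x}{G_{ss}}=\frac{\partial_sG_{ss}-\epsilon(\partial_sx_3)^3}{2G_{ss}}.$$

Moreover, $G_{ss}=1+O(\epsilon)$ and $\partial_sx_3=\epsilon(\cos s+\cos2s)+O(\epsilon^2)$. Consequently,

$$h_0=\frac{\epsilon^4}2\int_0^{2\pi}(\cos s+\cos2s)^3ds+O(\epsilon^5)=\frac{3\pi}4\epsilon^4+O(\epsilon^5)>0.\tag{21}$$

*3) Stability.* Write nearby orbits as graphs $v(s)$. The linearization of (18) at $v=0$ is

$$v''+b(s)v'+K(s)v=0,\qquad b=2\hat\Gamma^v_{sv}-\hat\Gamma^s_{ss},\qquad K=\partial_v\hat\Gamma^v_{ss}.$$

By (19), $b$ does not depend on $a_2$, and $K=K_0-G_{ss}G^{vv}a_2$ with $K_0$ independent of $a_2$. Choose $a_2$ so that

$$K=1+b'/2+b^2/4.$$

The substitution $v=Y\exp(-\frac12\int_0^sb)$ then gives $Y''+Y=0$. By (20), applied to $\hat\Gamma$, we have $\int_0^{2\pi}b\,ds=3h_0$. Both Floquet multipliers therefore equal $e^{-3h_0/2}<1$, and the orbit is exponentially stable.

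*4) Realization.* All these quantities depend smoothly on $\epsilon$. For $\epsilon=0$, $\Sigma$ is the unit sphere and $\Gamma^v_{ss}=\sin v\cos v$. In that case $a_1=0$, $b=0$ and $K_0=1$, so $a_2=0$.

Extend $a$ to $\mathbb R^3$ along rays, and multiply it by a fixed cutoff equal to one near the equator of the unit sphere. Then $a=O(\epsilon)$ in every $\mathcal C^m$ norm. Define

$$F_1=\tfrac12+e^a\big(F_0-\tfrac12\big).$$

We have $\{F_1=1/2\}=\Sigma$ and $\nabla F_1=e^a\nabla F_0$ on $\Sigma$. Moreover, $F_1=\|x\|^2/2+\phi_1$, where $\phi_1$ is supported in a fixed ball and is $O(\epsilon)$ in every $\mathcal C^m$ norm. For small $\epsilon$, $F_1$ is therefore strongly convex and has an exponentially stable trap.

*5) Approximation by a hyperbolic criterion.* By Fourier inversion,

$$\phi_1(x)=\int\cos(k^Tx+\vartheta(k))\,\varpi(k)\,dk,$$

with $\varpi\ge0$ rapidly decreasing and $S=\int kk^T\varpi(k)\,dk=O(\epsilon)$. Thus $I-S$ is SPD, and

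$$F_1(x)=\tfrac12x^T(I-S)x+\int\big[\cos(k^Tx+\vartheta(k))+\tfrac12(k^Tx)^2\big]\varpi(k)\,dk.$$

The bracket is a smooth convex function of the scalar $k^Tx$.

Let $f$ be any smooth convex function on $\mathbb R$, and fix a compact interval. Take a smooth, compactly supported $f_2\ge0$ that equals $f''$ near this interval. The function

$$t\mapsto\frac\eta2\int f_2(t')\,\psi\Big(\frac{t-t'}\eta\Big)dt'$$

has as second derivative the convolution of $f_2$ with the approximate identity $\eta^2/\big(2(\eta^2+t^2)^{3/2}\big)$. Up to an affine term, it therefore converges to $f$ on the interval as $\eta\to0$, in every $\mathcal C^m$ norm.

Now replace the integrals by finite sums with positive rational weights. Such weights are integer multiples of a common $\lambda$, and the linear terms can be absorbed into $\|Hx-y\|^2$. It follows that, up to additive constants, $F_1$ is a limit of hyperbolic criteria in $\mathcal C^5$ on the ball $\|x\|\le2$.

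An exponentially stable closed orbit persists under such perturbations, by the implicit function theorem applied to its return map. So does the strict inequality (21). Hence some hyperbolic criterion has a trap, and Lemma 4 concludes. ∎

### H. Proof of Theorem 4

*Part (a).* By a linear change of variables, assume $P=I$. Suppose that $\|g_k\|\ge\eta>0$ for all $k$. Write $\xi_k=g_k/\|g_k\|^2+e_k$. Then $e_k\perp g_k$ and $\|e_k\|\le2\varepsilon_k/\eta$. By (6),

$$\Big\|t_{k-1}-\frac{m_kg_k}{\|g_k\|^2}\Big\|^2=\|t_{k-1}\|^2+\frac{2m_kq_k-m_k^2}{\|g_k\|^2}\le\|t_{k-1}\|^2+\frac{q_k^2}{\eta^2}.$$

Let $Q_k=q_0^2+\dots+q_k^2$. By induction and (7),

$$\eta\|t_k\|\le\sqrt{Q_k}+2(1+R)E_k.$$

Since $\sum_k\sigma_k^2<\infty$, we obtain $\sum_kq_k^2/(Q_k+E_k^2)<\infty$.

By (7), $q_k^2+q_{k-1}^2\ge c_2>0$, so $Q_k\to\infty$. Kronecker's lemma then gives $Q_k/(Q_k+E_k^2)\to0$. Hence $Q_k\le E_k^2$ for large $k$, and $\sum_kq_k^2/E_k^2<\infty$. Finally,

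$$\frac{c_2}{E_k^2}\le\frac{q_k^2}{E_k^2}+\frac{q_{k-1}^2}{E_{k-1}^2}$$

shows that $\sum_kE_k^{-2}<\infty$, a contradiction.

*Part (b).* Let $n_k=x_k/\|x_k\|$, and let $\tau_k$ be its rotation by $\pi/2$. Following the reflection construction of [15, Lemma 2.3], take

$$P_k=I-\varepsilon_k(n_k\tau_k^T+\tau_kn_k^T),$$

so that $\xi_k=(n_k-\varepsilon_k\tau_k)/\|x_k\|$.

The line search gives $x_{k+1}^Tt_k=-rq_k$, where $r=(1-\theta)^J$ for the MM search and $r=0$ for the exact search. It leaves $D_k=\det(x_k,t_k)$ unchanged, that is, $\det(x_{k+1},t_k)=D_k$. By (5), $D_k=D_{k-1}+m_k\varepsilon_k$, with $D_{-1}=0$.

The identity $\|x\|^2\|t\|^2=(x^Tt)^2+\det(x,t)^2$ yields

$$\frac{F(x_{k+1})}{F(x_k)}=\frac{D_k^2+r^2q_k^2}{D_k^2+q_k^2}.\tag{22}$$

For FR, $m_k=1$ and $q_k=1+rq_{k-1}$ is bounded. For DY, $q_k=1$ and $m_k=1-r$ for $k\ge1$. In both cases, $D_k\ge\min(1,1-r)E_k$. The factors (22) are thus positive and equal to $1-O(E_k^{-2})$, so their product has a positive limit.

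For $r=0$ and $\varepsilon_k=\varepsilon$, we have $q_k=1$ and $D_k=(k+1)\varepsilon$, which gives Remark 4. ∎

### I. Proof of Proposition 1

Suppose that the algorithm stalls, so that $\|g_k\|$ and $\gamma_k$ are bounded above and away from zero. Here, let $q_k=-g_k^Td_k/\gamma_k$. With $s=x_k-x_{k-1}$, we have

$$\|\delta_{k-1}\|\le\nu\|s\|\le\nu R\sigma_{k-1},\qquad|d_{k-1}^T\delta_{k-1}|\ge\mu\|d_{k-1}\|\|s\|.$$

Hence $\|\beta_kd_{k-1}\|=O(1)$ for HS and LS, and $\|\beta_kd_{k-1}\|=O(|q_{k-1}|)$ for PRP. By Lemma 1,

$$|q_k-1|=\frac{|\beta_kg_k^Td_{k-1}|}{\gamma_k}=O(\sigma_{k-1})(1+|q_{k-1}|).$$

Since $\sigma_k\to0$, it follows that $q_k\to1$ and that $(d_k)$ is bounded. Then $\sigma_k=|q_k|\gamma_k/\|d_k\|$ does not tend to zero, a contradiction. ∎
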